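# Counting the Column Partitions That Preserve a Truncated SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split the $n$ columns of a matrix with $\sigma_k>\sigma_{k+1}$ into two blocks, and truncate each block to rank $r\ge k$. We ask how many such partitions leave the rank-$k$ truncated SVD unchanged. It is known that all of them do if $\sigma_{k+1}=\cdots=\sigma_n$. Assume that the dominant right singular subspace is in general position, and fix $k$ and $r$. For $r=k$ we show that any other spectrum allows at most a fraction $2^{-k}+o(1)$ of the partitions. Distinct singular values allow at most $\lfloor n/k\rfloor-1$ partitions into blocks of at least $2k-1$ columns. Both bounds are sharp. For $r=k+1$ and infinitely many $n$, we construct matrices with distinct singular values that allow $2^n/n^{O(1)}$ partitions. Finally, we prove that for distinct singular values the fraction tends to zero at a polynomial rate for every fixed $r$.

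## 1. Introduction

The truncated singular value decomposition (SVD) of a large matrix is often assembled from pieces, because the columns arrive at different times or are stored in different places. Let $A\in\mathbb R^{m\times n}$, and let $\sigma_1\ge\cdots\ge\sigma_n$ be the square roots of the eigenvalues of $A^TA$. We fix $1\le k<n$ and always assume $\sigma_k>\sigma_{k+1}$. The best rank-$k$ approximation in the Frobenius norm is then
$$\mathrm{best}_k(A)=AVV^T,$$
where $V\in\mathbb R^{n\times k}$ holds the first $k$ right singular vectors. We say that $V$ is in *general position* if any $k$ of its rows are linearly independent.

For $S\subset[n]=\{1,\dots,n\}$, let $A_S$ consist of the columns indexed by $S$. A *partition* is an unordered pair $\{S,S^c\}$ of nonempty sets, so there are $2^{n-1}-1$ partitions. For $r\ge k$, we call a partition *$r$-exact* if
$$\mathrm{best}_k([\mathrm{best}_r(A_S),\mathrm{best}_r(A_{S^c})])=\mathrm{best}_k([A_S,A_{S^c}]).$$
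We call a set $S$ *$r$-lossless* if the same equality holds when only $A_S$ is truncated. This is the situation in SVD updating [12]. Our starting point is a result of Zha and Zhang [13], [14, Theorem 2.7 and Corollary 2.5].

**THEOREM 1.1.** *Suppose that $A$ has the low-rank-plus-shift structure $A^TA=X+\sigma^2I$, with $X$ positive semidefinite of rank $k$. Equivalently, suppose that $\sigma_{k+1}=\cdots=\sigma_n$. Then every partition is $k$-exact.*

Zhang and Zha [14] also characterize exactness for one given partition and prove perturbation bounds. For the matrices of Theorem 1.1, they examine whether permuting the columns can reduce the ranks kept in the blocks. Later work on merging truncated SVDs proves exact recovery when the rank kept is at least the rank of $A$ [5], and gives error bounds otherwise [4, 5, 10].

We turn the permutation question around. If $A$ does not have the low-rank-plus-shift structure, how many of its partitions can still be exact, and how much does it help to take $r>k$? To our knowledge these questions have not been studied. We show that the answers depend on the multiplicities of the singular values that are discarded.

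The paper proceeds as follows. In Section 2 we relate exact partitions to invariant subspaces of $A^TA$ and prove a converse of Theorem 1.1. In Section 3 we take $r=k$ and $V$ in general position, and derive sharp bounds on the number of exact partitions. In Section 4 we show that one extra singular triplet per block can raise this number from linear to exponential in $n$. We then prove, for fixed $r$ and $V$ without zero rows, that exact partitions remain rare unless some singular value has high multiplicity. All results concern exact recovery.

## 2. Exact Partitions and Invariant Subspaces

Let $G=A^TA$ have eigenvalues $\lambda_i=\sigma_i^2$. We call $\lambda_{k+1},\dots,\lambda_n$ the *trailing* eigenvalues. Write $GV=V\Lambda$ and $\mathcal V=\operatorname{range}V$. For $S\subset[n]$, let $G_S$ be the principal submatrix of $G$, let $V_S$ be the submatrix of rows of $V$, and put $H_S=V_S^TV_S$. Let $D_S$ be the diagonal projector onto the coordinates in $S$. In examples we specify only a positive semidefinite $G$, since we can take $A=G^{1/2}$.

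If $V$ is in general position, then
$$V_IMV_J^T\ne0 \tag{2.1}$$
whenever $M$ is nonsingular and $I,J$ are nonempty with $|I|+|J|>k$. Indeed, the ranks of $V_I$ and $V_J$ add up to more than $k$.

NOTE. An *$r$-dominant subspace* of $G_S$ is one spanned by orthonormal eigenvectors for its $\min(r,|S|)$ largest eigenvalues. Multiplying $A_S$ by the orthogonal projector onto such a subspace gives $\mathrm{best}_r(A_S)$. In case of ties we allow the most favorable choice, so our upper bounds hold however ties are broken. Our examples work for every choice.

We first restate [14, Corollaries 2.3 and 2.4] in terms of right singular vectors.

**LEMMA 2.1.** *A set $S$ is $r$-lossless if and only if $\operatorname{range}V_S$ lies in an $r$-dominant subspace of $G_S$. A partition is $r$-exact if and only if both of its sets are $r$-lossless.*

*Proof.* Truncating one or both blocks replaces $A$ by $AP$, where $P$ is a block diagonal orthogonal projector. It suffices to show that $\mathrm{best}_k(AP)=\mathrm{best}_k(A)$ if and only if $PV=V$.

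If the equality holds, then $\mathcal V$ lies in the row space of $AP$, so $PV=V$. Conversely, if $PV=V$, then
$$AP=\mathrm{best}_k(A)+(A-\mathrm{best}_k(A))P.$$
The two terms have orthogonal row spaces and orthogonal column spaces, and the second has spectral norm at most $\sigma_{k+1}<\sigma_k$. □

In our constructions, the next lemma supplies the required ordering of eigenvalues.

**LEMMA 2.2.** *Let $E$ be symmetric, and let $X$ be positive semidefinite of rank at most $r$. Suppose that the restriction of $\operatorname{range}X$ to the coordinates in $S$ is invariant under $E_S$. Then, for all large $t$, it lies in every $r$-dominant subspace of $(E+tX)_S$.*

*Proof.* The restriction equals $\operatorname{range}X_S$ and has dimension at most $r$. On it, all eigenvalues of $E_S+tX_S$ tend to infinity with $t$. On its orthogonal complement they do not depend on $t$. □

The condition of Lemma 2.1 involves different matrices for different partitions. For $r=k$ we can express it through the single matrix $G$. Define
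$$\mathcal W_S=D_S\mathcal V\oplus D_{S^c}\mathcal V=\mathcal V+D_S\mathcal V .$$

**THEOREM 2.3.** *Let $V$ be in general position. If $\{S,S^c\}$ is $k$-exact, then $\mathcal W_S$ is invariant under $G$. Conversely, if $\mathcal W_S$ is invariant under $G$, then $\{S,S^c\}$ is $k$-exact for $G+tVV^T$ for all large $t$.*

*Proof.* The range of $V_S$ has dimension $\min(k,|S|)$. For an exact partition it therefore equals a $k$-dominant subspace of $G_S$, and similarly for $S^c$. Hence $G_SV_S=V_SB$ and $G_{S^c}V_{S^c}=V_{S^c}B'$ for some $B,B'$. Using $GV=V\Lambda$ for the rows in $S^c$, we get
$$GD_SV=D_SVB+D_{S^c}V(\Lambda-B'),$$
so $\mathcal W_S$ is invariant.

Conversely, invariance gives $D_SGD_S\mathcal V\subset D_S\mathcal W_S=D_S\mathcal V$, and similarly for $S^c$. Now apply Lemma 2.2 with $X=VV^T$. □

REMARK. If $G$ is a shifted adjacency matrix of a connected regular graph and $k=1$, then invariance of $\mathcal W_S$ means that the partition is equitable [3, Section 9.3].

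**Matrices for Which Every Partition Is Exact.** We now prove a converse of Theorem 1.1. It allows $r>k$ and uses only the $n$ partitions that split off a single column.

**THEOREM 2.4.** *Suppose that $V$ has no zero row and $k\le r<n$. If $[n]\setminus\{j\}$ is $r$-lossless for every $j$, then*
$$A^TA=X+\Delta,$$
*where $X$ is positive semidefinite of rank at most $r$ with $\mathcal V\subset\operatorname{range}X$. The matrix $\Delta$ is diagonal, has at most $r$ distinct diagonal entries, and leaves $\operatorname{range}X$ invariant.*

*Proof.* Let $P_\theta$ be the spectral projectors of $G$, and let $Q$ be the sum of those with $\theta\le\lambda_{r+1}$. Fix $j$ and put $S=[n]\setminus\{j\}$. We claim that $P_\theta e_j\neq0$ for at most one $\theta\le\lambda_{r+1}$.

Otherwise the function $\sum_\theta\|P_\theta e_j\|^2/(\theta-z)$ has a zero $\xi<\lambda_{r+1}$ between two consecutive poles. Summing over the poles, put
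$$y=\sum_\theta\frac{P_\theta e_j}{\theta-\xi}.$$
Then $(G-\xi I)y=e_j$ and $y_j=0$, so $y_S$ is an eigenvector of $G_S$ with eigenvalue $\xi$. By interlacing, $\xi<\lambda_r(G_S)$. Thus $y_S$ is orthogonal to every $r$-dominant subspace of $G_S$, and $V^Ty=0$. It follows that $V^Te_j=(\Lambda-\xi I)V^Ty=0$, a contradiction.

By the claim, $GQe_j=\delta_jQe_j$ for some $\delta_j\le\lambda_{r+1}$. With $\Delta=\operatorname{diag}(\delta_j)$ this reads $GQ=Q\Delta$. Since $GQ$ is symmetric, $\Delta$ commutes with $Q$. Therefore $X=G-\Delta$ vanishes on $\operatorname{range}Q$ and is positive definite on $\ker Q$. The space $\ker Q$ contains $\mathcal V$, has dimension at most $r$, and is invariant under $\Delta$. Since $V$ has no zero row, $\ker Q$ has a nonzero component in every eigenspace of $\Delta$. Hence there are at most $r$ such eigenspaces. □

**COROLLARY 2.5.** *Let $V$ be in general position. Every partition is $k$-exact if and only if $\sigma_{k+1}=\cdots=\sigma_n$.*

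*Proof.* One direction is Theorem 1.1. For the other, apply Theorem 2.4 with $r=k$. Then $\operatorname{range}X=\mathcal V$, so $\Delta$ commutes with $VV^T$. If $\Delta$ were not scalar, a level set $I$ of its diagonal would satisfy $V_IV_{I^c}^T=0$, contrary to (2.1). □

REMARK. Several shifts do occur when $r>k$. Let $u_1,u_2$ be unit vectors with complementary supports, and let the diagonal of $\Delta$ take a different positive value on each support. Put
$$G=\Delta+t\left(u_1u_1^T+u_2u_2^T+(u_1+u_2)(u_1+u_2)^T\right).$$
For $k=1$ and large $t$, the leading eigenvector lies in $\operatorname{span}\{u_1,u_2\}$ and has no zero entry. Every partition is $2$-exact by Lemma 2.2.

## 3. Counting Exact Partitions

In this section $r=k$. We begin with distinct trailing eigenvalues. Theorem 2.3 then assigns $k$ trailing eigenvectors to each exact partition whose blocks have at least $k$ columns. The main point is that, for blocks of at least $2k-1$ columns, no eigenvector is assigned twice.

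**THEOREM 3.1.** *Let $V$ be in general position, and let $\sigma_{k+1},\dots,\sigma_n$ be distinct. Among the partitions whose blocks both have at least $2k-1$ columns, at most*
$$\lfloor n/k\rfloor-1$$
*are $k$-exact. The bound is attained for every $k$, every $n\ge4k$, and any prescribed distinct $\sigma_{k+1},\dots,\sigma_n$.*

*Proof.* Let $\{S,S^c\}$ and $\{T,T^c\}$ be two different exact partitions of this kind. By Theorem 2.3, each of $\mathcal W_S$ and $\mathcal W_T$ is spanned by $\mathcal V$ and $k$ of the $n-k$ trailing eigenvectors. In particular,
$$\dim(\mathcal W_S\cap\mathcal W_T)+\dim(\mathcal W_S\cap\mathcal W_T^\perp)=2k. \tag{3.1}$$
The upper bound follows once we show that $\mathcal W_S\cap\mathcal W_T=\mathcal V$.

If $S\cap T$ or $S^c\cap T^c$ has fewer than $k$ elements, then both $S\setminus T$ and $T\setminus S$ have at least $k$. After exchanging $T$ and $T^c$ if necessary, we may thus assume
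$$|S\cap T|\ge k,\qquad |S^c\cap T^c|\ge k .$$
Put $a=|S\setminus T|$ and $b=|T\setminus S|$, so that $a+b\ge1$. Each $z\in\mathcal W_S$ has a unique representation $z=D_SVc+D_{S^c}Vc'$.

Suppose that also $z=D_TVd+D_{T^c}Vd'$. The rows in $S\cap T$ force $d=c$, and those in $S^c\cap T^c$ force $d'=c'$. Hence $z\in\mathcal W_T$ if and only if $V(c-c')$ vanishes on the remaining $a+b$ rows. This gives
$$\dim(\mathcal W_S\cap\mathcal W_T)=2k-\min(k,a+b). \tag{3.2}$$
On the other hand, $z\perp\mathcal W_T$ means
$$H_{S\cap T}\,c+H_{T\setminus S}\,c'=0,\qquad H_{S\setminus T}\,c+H_{S^c\cap T^c}\,c'=0 .$$
Here $H_{S\cap T}$ and $H_{S^c\cap T^c}$ are nonsingular. So a solution is determined by $H_{S\setminus T}\,c$, and also by $H_{T\setminus S}\,c'$. The solution space therefore has dimension at most $\min(a,b)$. By (3.1) and (3.2),
$$\min(k,a+b)\le\min(a,b)<a+b .$$
Thus $\min(k,a+b)=k$, and (3.2) gives $\mathcal W_S\cap\mathcal W_T=\mathcal V$.

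Now we prove sharpness. Let $q=\lfloor n/k\rfloor\ge4$, and divide $[n]$ into groups $I_0,\dots,I_{q-1}$ of size at least $k$. Put
$$\alpha=\frac1{q-2},\qquad w_0=\alpha^2,\qquad w_1=\cdots=w_{q-1}=\alpha-\alpha^2 .$$
These weights are positive and sum to one. Let $V_{I_g}=\sqrt{w_g}\,Q_gO_g$, where $Q_g$ has orthonormal columns and is in general position, and $O_g\in SO(k)$. Then $H_{I_g}=w_gI$ and $V^TV=I$.

Any given $k$ rows of $V$ are independent for some choice of the $O_g$, since the spans of the rows from different groups can be rotated to be mutually orthogonal. Each $k\times k$ minor is thus a nonzero analytic function on the connected manifold $SO(k)^q$. A generic choice of the $O_g$ therefore puts $V$ in general position.

For $1\le g<q$, let $S_g=I_0\cup I_g$ and $Z_g=(D_{S_g}-\alpha I)V$. Both $S_g$ and its complement have at least $2k$ elements, and
$$V^TZ_g=0,\qquad Z_g^TZ_g=\alpha(1-\alpha)I,\qquad Z_g^TZ_h=(w_0-\alpha^2)I=0\quad(g\ne h).$$
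Complete the normalized columns of the $Z_g$ to an orthonormal basis of $\mathcal V^\perp$. Take this basis as the trailing eigenvectors, with the prescribed eigenvalues. Each $\mathcal W_{S_g}=\mathcal V\oplus\operatorname{range}Z_g$ is then invariant. By Theorem 2.3, all $q-1$ partitions are exact when the leading eigenvalues are large enough. □

REMARK. For $k=1$ there is no restriction on the block sizes. Give the index $i$ probability $V_{i1}^2$. The proof shows that sets from different exact partitions are independent events. The bound $n-1$ is then the classical bound on the number of nontrivial pairwise independent events in a space of $n$ points; see Lancaster [6]. The weights $w_g$ describe an extremal space for that problem, which we do not claim as new.

REMARK. For $k\ge2$, neither general position nor a restriction on the block sizes can be omitted altogether. If $n=2k$, all $\frac12\binom{2k}{k}$ balanced partitions are trivially exact. Next, take the direct sum of $k$ extremal matrices for target rank one, each of order $q$, with large leading eigenvalues and all trailing eigenvalues distinct. Combining their exact partitions gives $2^{k-1}(q-1)^k$ exact partitions of the sum, by Lemma 2.2.

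**Matrices with Multiple Singular Values.** We next treat the spectra between those of Theorems 1.1 and 3.1.

**THEOREM 3.2.** *Let $V$ be in general position. Suppose that the trailing eigenvalues take $s\ge2$ distinct values, with multiplicities $\mu_1\ge\cdots\ge\mu_s$. Then the number of $k$-exact partitions is at most*
$$2^{\mu_1}-1+(4n)^k\,2^{\mu_2}.$$
*For any such $V$ and any such trailing eigenvalues, there is a matrix with at least $2^{\mu_1}-1$ partitions that are $k$-exact.*

*Proof.* Let $\mathcal E_1,\dots,\mathcal E_s$ be the trailing eigenspaces, and put $\mathcal F_j=\mathcal V\oplus\mathcal E_j$. For an exact partition, Theorem 2.3 gives
$$\mathcal W_S=\mathcal V\oplus\bigoplus_j(\mathcal W_S\cap\mathcal E_j).$$
So either $\mathcal W_S\subset\mathcal F_1$, or $\mathcal W_S\cap\mathcal E_j\ne0$ for some $j\ge2$.

1) In the first case, the indicator vector of $S$ belongs to the subspace
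$$\mathcal L=\{x\in\mathbb R^n:\operatorname{diag}(x)\mathcal V\subset\mathcal F_1\}.$$
Let $\ell=\dim\mathcal L$. Choose a set $I$ of $\ell$ coordinates such that restriction $\mathcal L\to\mathbb R^I$ is bijective. Choose $K\subset I^c$ with $|K|=\min(k-1,n-\ell)$.

For $i\in I$, take $x\in\mathcal L$ with $x_I=e_i$, and take $v\in\mathcal V$ with $v_i=1$ and $v_K=0$. Then $\operatorname{diag}(x)v\in\mathcal F_1$ restricts to $e_i$ on $I\cup K$. Moreover, $\mathcal V\subset\mathcal F_1$ restricts onto $\mathbb R^K$. Hence $\mathcal F_1$ restricts onto $\mathbb R^{I\cup K}$, and
$$\min(n,\ell+k-1)\le k+\mu_1<n .$$
Thus $\ell\le\mu_1+1$. A vector of $\mathcal L$ is determined by its entries in $I$, so $\mathcal L$ contains at most $2^{\mu_1+1}$ indicator vectors. Removing those of $\emptyset$ and $[n]$, and pairing complements, leaves at most $2^{\mu_1}-1$ partitions.

2) In the second case, fix $j\geq2$. For each $T\subset[n]$ define the subspace
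$$\Omega_T=\{(f,c)\in\mathcal F_j\times\mathbb R^k: f=D_TVc\}.$$
We claim that for any subspace $\Omega\subset\mathcal F_j\times\mathbb R^k$ of dimension $e$, the set $\Omega\cap\bigcup_T\Omega_T$ is covered by at most $2^e$ of the $\Omega_T$. This is clear if $\Omega$ lies in one of them. Otherwise there is an $i$ such that neither $f_i=0$ nor $f_i=(Vc)_i$ holds identically on $\Omega$. The set then lies in two hyperplanes of $\Omega$, and the claim follows by induction on $e$. In particular, at most $2^{2k+\mu_j}$ of the $\Omega_T$ cover their whole union.

A nonzero vector in $\mathcal W_S\cap\mathcal E_j$ has the form $Vc'+D_SVc$ with $c\neq0$. Then $(D_SVc,c)\in\Omega_S$, so $D_SVc=D_TVc$ for one of the sets $T$ in the cover. Since $Vc$ has at most $k-1$ zero entries, $S$ differs from $T$ in at most $k-1$ places. Each $T$ thus accounts for at most $2n^{k-1}$ sets $S$. Each partition is counted twice, so this $j$ contributes at most $4^kn^{k-1}2^{\mu_j}$ partitions. Summing over $j\ge2$ proves the upper bound.

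For the lower bound, choose $I\subset[n]$ with $|I|=\mu_1$. Since $\mu_1\le n-k$, no nonzero vector of $\mathcal V$ is supported in $I$. We may therefore choose $\mathcal E_1$ so that $\mathcal F_1=\mathcal V+\operatorname{range}D_I$. For every nonempty $S\subset I$ we have $\mathcal V\subset\mathcal W_S\subset\mathcal F_1$, so $\mathcal W_S$ is invariant. Theorem 2.3 completes the proof. □

REMARK. The dimension estimate in step 1 is a known inequality for coordinatewise products of codes; see [8, Theorem 2.5], which takes it from work of Randriambololona. The count of indicator vectors is the usual argument of Odlyzko [9].

**COROLLARY 3.3.** *Fix $k$ and let $n\to\infty$. Among matrices with $V$ in general position and $\sigma_{k+1}>\sigma_n$, the largest possible fraction of $k$-exact partitions is $2^{-k}+o(1)$.*

*Proof.* Apply Theorem 3.2, noting that $\mu_1\le n-k-1$ and $\mu_2\le n/2$. For the lower bound take $\mu_1=n-k-1$. □

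## 4. Oversampling and Updating

Theorem 2.3 requires that both blocks be truncated and that exactly $k$ triplets be kept. We now drop these requirements. We first show that the linear bound of Theorem 3.1 fails badly for $r=k+1$.

**THEOREM 4.1.** *For each $k$ there is a constant $\gamma$ with the following property. For every multiple $n$ of $2^{2k+1}$, there is an $n\times n$ matrix with distinct singular values and $V$ in general position that has at least $2^{n-1}n^{-\gamma}$ partitions into equal blocks that are $(k+1)$-exact.*

*Proof.* Let $p_0,\dots,p_{n-1}\in\mathbb R^n$ be obtained by orthonormalizing the vectors of values of $1,x,\dots,x^{n-1}$ at $x=1,\dots,n$. In this basis, $\Delta=\operatorname{diag}(1,\dots,n)$ is tridiagonal, with nonzero off-diagonal entries $\beta_i=p_{i-1}^T\Delta p_i$. We replace $\beta_k$ by zero and reverse the sign of $\beta_{k+1}$:
$$E=\Delta-\beta_k(p_{k-1}p_k^T+p_kp_{k-1}^T)-2\beta_{k+1}(p_kp_{k+1}^T+p_{k+1}p_k^T).$$
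Put
$$V=[p_0,\dots,p_{k-1}],\qquad X=2VV^T+p_kp_k^T,\qquad G=E+tX .$$
In the basis $(p_i)$, the matrix $G$ is the direct sum of two positive definite unreduced tridiagonal matrices, of orders $k$ and $n-k$. Each has simple eigenvalues. Those of the first exceed $2t$, and those of the second are at most $t+n$. For $t>n$, all eigenvalues of $G$ are therefore distinct, and $V$ spans the dominant subspace. It is in general position, because a nonzero polynomial of degree less than $k$ has fewer than $k$ roots.

Suppose that $S$ satisfies
$$\sum_{i\in S}i^q=\sum_{i\notin S}i^q,\qquad q=0,1,\dots,2k. \tag{4.1}$$
Let $\mathcal Y=\operatorname{range}X=\operatorname{span}\{p_0,\dots,p_k\}$, and let $y\in\mathcal Y$. By (4.1), $2p_k^TD_Sy=p_k^Ty$. Modulo $\mathcal Y$ we have
$$\Delta y\equiv\beta_{k+1}(p_k^Ty)\,p_{k+1},\qquad (E-\Delta)D_Sy\equiv-2\beta_{k+1}(p_k^TD_Sy)\,p_{k+1}.$$
These terms cancel, so
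$$D_SED_Sy=D_S\big(\Delta y+(E-\Delta)D_Sy\big)\in D_S\mathcal Y .$$
The same holds for $S^c$. By Lemmas 2.1 and 2.2, for large $t$ every partition satisfying (4.1) is $(k+1)$-exact.

It remains to count the solutions of (4.1). Write $n=Lh$ with $L=2^{2k+1}$. For $\eta\in\{\pm1\}^h$, the moment $\sum_i\eta_ii^q$ takes at most $h^{q+1}+1\le n^{q+1}$ values. Hence there is a class $\mathcal C$ of at least $2^hn^{-(k+1)(2k+1)}$ sign vectors that share their moments of orders $0,\dots,2k$. For $q\le2k$, the polynomial
$$g_q(a)=\sum_{i=1}^h\eta_i(ah+i)^q$$
is the same for all $\eta\in\mathcal C$.

Let $\tau(a)$ be $1$ or $-1$ according as the binary digit sum of $a$ is even or odd. Prouhet's identity [11] states that $\sum_{a=0}^{L-1}\tau(a)g(a)=0$ for every polynomial $g$ of degree at most $2k$. Thus, for any $\eta^{(0)},\dots,\eta^{(L-1)}\in\mathcal C$, the positive entries of
$$\big(\tau(0)\eta^{(0)},\dots,\tau(L-1)\eta^{(L-1)}\big)$$
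define a solution of (4.1). This gives at least $|\mathcal C|^L/2$ partitions, so we may take $\gamma=L(k+1)(2k+1)$. □

We now show that no fixed $r$ raises the fraction of exact partitions to a constant when the singular values are distinct. This holds even if only one block is truncated. We need two lemmas. The first is a routine consequence of the polynomial Littlewood–Offord theorem of Meka, Nguyen and Vu [7, Theorem 1.6], which we use in the following form. If a real multilinear polynomial of degree $d\geq1$ has $\rho\ge2$ nonzero monomials of degree $d$ in pairwise disjoint sets of variables, then it vanishes on at most a fraction
$$\rho^{-1/2}\exp\big(Bd^2(\log\log\rho)^2\big) \tag{4.2}$$
of $\{\pm1\}^n$, where $B$ is an absolute constant.

**LEMMA 4.2.** *Let $\epsilon>0$, and let a real polynomial of degree at most $d$ vanish on at least a fraction $\pi>0$ of $\{0,1\}^n$. Then it vanishes on an entire subcube obtained by fixing at most $C\pi^{-2-\epsilon}$ coordinates, where $C$ depends only on $d$ and $\epsilon$.*

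*Proof.* Pass to $\pm1$ variables and make the polynomial multilinear. If it is not constant, choose a maximal family of nonzero monomials of top degree in disjoint variables. By (4.2), this family has $O(\pi^{-2-\epsilon})$ members. By averaging, we can fix their variables so that the fraction of zeros remains at least $\pi$. By maximality, the degree drops. After at most $d$ rounds we reach a constant polynomial, which has a zero and hence is zero. □

For a symmetric matrix $M$ and a vector $u$, let $\kappa(M,u)$ be the dimension of the Krylov space $\operatorname{span}\{u,Mu,M^2u,\dots\}$.

**LEMMA 4.3.** *Let $u$ have no zero entry, and let $\kappa(M,u)\le r$. Let $N$ be a set of indices such that, for each $j\in N$, the pair $(M',u')$ obtained by deleting the index $j$ also satisfies $\kappa(M',u')\le r$. If every eigenvalue of $M$ has multiplicity at most $\nu$, then $|N|\le C_r\nu^r$, where $C_r$ depends only on $r$.*

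*Proof.* Let $\mathcal K$ be the Krylov space of $(M,u)$, and put
$$\mathcal U_\theta=\{y:My=\theta y,\ u^Ty=0\}.$$
The whole space is the orthogonal sum of $\mathcal K$ and the $\mathcal U_\theta$. Let $\Theta_j$ be the set of $\theta$ for which some $y\in\mathcal U_\theta$ has $y_j\ne0$.

We first show that $|\Theta_j|\le r$ for $j\in N$. Let $g$ be the $j$th column of $M$ without its diagonal entry. Let $\phi$ be a monic polynomial of degree at most $r$ with $\phi(M')u'=0$, and write
$$\phi(x)-\phi(z)=\psi(x,z)(x-z).$$
Take $y\in\mathcal U_\theta$ with $y_j=1$, and delete its $j$th entry to obtain $y'$. Then $(M'-\theta I)y'=-g$ and $u'^Ty'=-u_j$. Hence
$$u_j\phi(\theta)=u'^T\big(\phi(M')-\phi(\theta)I\big)y'=-u'^T\psi(M',\theta)g .$$
The degree of $\psi$ in $z$ is less than $\deg\phi$, and $u_j\ne0$. So every $\theta\in\Theta_j$ is a root of one nonzero polynomial of degree at most $r$.

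Next we use the sunflower argument of Erdős and Rado [2]. For a set $Z$ of $s$ real numbers, let $N(Z)=\{j\in N:Z\subset\Theta_j\}$, and let $b_s$ be the largest possible size of $N(Z)$. Choose a maximal $J\subset N(Z)$ for which the sets $\Theta_j\setminus Z$, $j\in J$, are pairwise disjoint. Let $Q$ be the orthogonal projector onto $\mathcal K\oplus\bigoplus_{\theta\in Z}\mathcal U_\theta$.

For distinct $i,j\in J$, the vectors $e_i$ and $e_j$ do not both have a component in any $\mathcal U_\theta$ with $\theta\notin Z$. Therefore $e_i^TQe_j=e_i^Te_j=0$. Also $Qe_j\ne0$, since $u^TQe_j=u_j$. The vectors $Qe_j$, $j\in J$, are thus nonzero and orthogonal, which gives $|J|\le r+s\nu$.

By maximality, every other element of $N(Z)$ belongs to $N(Z\cup\{\theta\})$ for some $\theta\in\bigcup_{j\in J}(\Theta_j\setminus Z)$. There are at most $r|J|$ such $\theta$. Hence
$$b_s\le(r+s\nu)(1+rb_{s+1}),\qquad b_{r+1}=0 .$$
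The first factor does not involve $\nu$ when $s=0$, so $|N|=b_0\le C_r\nu^r$. □

REMARK. The case $\nu=1$ of the second step is related to the theorem of Cheon and Shader [1] that an $n\times n$ orthogonal matrix with a row free of zeros has at least order $n\log n$ nonzero entries.

**THEOREM 4.4.** *Let $r\ge k$ and $\epsilon>0$. Let $\mu$ be the largest multiplicity of an eigenvalue of $A^TA$, and let $\pi$ be the fraction of subsets of $[n]$ that are $r$-lossless. There are constants $c,C>0$, depending only on $r$ and $\epsilon$, such that the following hold.*

*(a) If $V$ has no zero row, then $\mu+C\pi^{-2-\epsilon}\ge c\,n^{1/r}$.*

*(b) If $r=k$ and $V$ is in general position, then $\mu+C\pi^{-2-\epsilon}\ge n-k$.*

*Proof.* The set $[n]$ is lossless, so $\pi>0$. Write $D=\operatorname{diag}(x)$.

(a) Choose $v\in\mathcal V$ with no zero entry. The Gram determinant of
$$Dv,\ (DG)Dv,\ \dots,\ (DG)^rDv$$
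is a polynomial in $x$ of degree at most $(r+1)(r+2)$. It vanishes at the indicator vector of $S$ exactly when $\kappa(G_S,v_S)\le r$. By Lemma 2.1, this holds for every $r$-lossless set.

By Lemma 4.2, the polynomial vanishes on a subcube with $f=O(\pi^{-2-\epsilon})$ fixed coordinates. Let $N$ be the set of its $n-f$ free coordinates, and let $T$ be the largest set in the subcube. Since $|T^c|\le f$, interlacing shows that the eigenvalues of $G_T$ have multiplicity at most $\mu+f$. The sets $T\setminus\{j\}$, $j\in N$, also lie in the subcube. Lemma 4.3, applied to $(G_T,v_T)$, gives
$$n-f\le C_r(\mu+f)^r .$$
Thus $n\le(C_r+1)(\mu+f)^r$, which proves (a).

(b) Now use the sum, over the columns $v$ of $V$, of the Gram determinants of $[DV,\,DGDv]$. This polynomial has degree at most $2k+4$ and vanishes at every $k$-lossless set. For $|S|\ge k$, it vanishes at $S$ exactly when $\operatorname{range}V_S$ is invariant under $G_S$. Obtain $f$, $N$ and $T$ from Lemma 4.2 as before. If $|N|\le k$, then $f\ge n-k$ and we are done. Assume $|N|>k$.

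Let $Q=I-V_TH_T^{-1}V_T^T$, which commutes with $G_T$. Fix $j\in N$, and let $y\in\operatorname{range}Q$ have $y_j=0$. The invariance for $T$ and for $T\setminus\{j\}$ gives
$$V_T^TG_Ty=0,\qquad V_{T\setminus\{j\}}^T(G_Ty)_{T\setminus\{j\}}=0 .$$
Subtracting, and using that the $j$th row of $V$ is nonzero, we get $(G_Ty)_j=0$. So these vectors $y$ form an invariant subspace of $G_T$. Its orthogonal complement in $\operatorname{range}Q$ is spanned by $Qe_j$, which is nonzero because $V_{T\setminus\{j\}}$ has rank $k$. Hence $Qe_j$ is an eigenvector of $G_T$.

If the eigenvalues of the $Qe_j$, $j\in N$, were not all equal, then $N$ would split into nonempty sets $I,J$ with $V_IH_T^{-1}V_J^T=0$. This contradicts (2.1). The $Qe_j$ therefore lie in one eigenspace of $G_T$, and they span a space of dimension at least $n-f-k$. Interlacing gives $\mu\ge n-k-2f$. □

**COROLLARY 4.5.** *Fix $r\ge k$ and $\epsilon>0$. Suppose that $\sigma_1,\dots,\sigma_n$ are distinct and $V$ has no zero row. Then the fraction of $r$-lossless sets, and hence the fraction of $r$-exact partitions, is $O(n^{-1/(2r)+\epsilon})$. If $r=k$ and $V$ is in general position, the fraction of $k$-lossless sets is $O(n^{-1/2+\epsilon})$.*

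The last exponent is optimal for $k=1$, as the following example shows.

EXAMPLE. Let $n=2h+1$, and let $u_1,\dots,u_{2h}$ be distinct positive numbers. Define
$$w=(u_1,\dots,u_{2h},-1)^T,\qquad v=(1/u_1,\dots,1/u_{2h},h)^T,$$
$$E=\operatorname{diag}(-hu_1^2,\dots,-hu_{2h}^2,1)+ww^T .$$
The diagonal term has distinct entries and $w$ has no zero entry, so $E$ has simple eigenvalues. Since $w^Tv=h$, we have $Ev=0$. For every $S\subset[2h]$ with $|S|=h$ we also have $w_S^Tv_S=h$, and hence $E_Sv_S=0$.

Take $G=E+\|E\|_2I+tvv^T$ with $t$ large. It has distinct eigenvalues and leading eigenvector $v$. By Lemma 2.2, all $\binom{2h}{h}$ of these sets are $1$-lossless, which is a fraction of order $n^{-1/2}$. Yet by Theorem 3.1 the same matrix has at most $n-1$ partitions that are $1$-exact.

REMARK. Fix $r>k$, and let $n$ run through the multiples of $2^{2k+1}$. For distinct singular values and $V$ in general position, Theorem 4.1 and Corollary 4.5 place the largest fraction of $r$-exact partitions between two negative powers of $n$. The two exponents do not match, and we have not determined the correct one.
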